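\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\renewcommand{\theta}{\vartheta}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Peaks of the Likelihood for Gibbs Measures]{Peaks of the Likelihood for Parametrized Families of Gibbs Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
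\subjclass[2020]{37D35, 62F10, 62M09, 37C30}
\keywords{Gibbs measure, maximum likelihood estimator, transfer operator, chaotic temperature dependence}

\begin{abstract}
Let $f_0,\ldots,f_d$ be H\"older continuous functions on a mixing subshift of finite type. We ask how many peaks the likelihood of the Gibbs measures with potentials $f_0+\sum_i\theta_if_i$ can have in the cube $[-T,T]^d$. For $d=1$ we show that there are at most $T^{1+o(1)}$ peaks of any fixed prominence, uniformly in the sample and its size, and that the term $o(1)$ can decay arbitrarily slowly. For general $d$ the number is polynomial in $T$. As an application we determine the maximal speed of chaotic temperature dependence for H\"older potentials.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

The log-likelihood of an exponential family is concave, and much of classical parametric statistics rests on this fact. The dynamical counterpart of an exponential family is a family of Gibbs measures on a subshift of finite type with potentials
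\[F_\theta=f_0+\sum_{i=1}^d\theta_if_i,\qquad\theta\in\R^d.\]
Estimation for Gibbs measures was studied by Ji \cite{Ji}, and Bayesian inference on compact parameter spaces by McGoff, Mukherjee and Nobel \cite{MMN}. Denker, Kesseb\"ohmer, Lopes and Lopes \cite{DKLL} consider the maximum likelihood estimator for the eigenmeasures $\nu_\theta$ of the transfer operators. To keep it from escaping, they maximize $\theta\mapsto\nu_\theta[w]$, where $w$ is the observed word, only over a subset of a cube $[-T,T]^d$. The number $T$, written $1/\eta$ there, grows with the sample size.

Such a family is exponential only up to the constant in the Gibbs inequality, which is $\e^{O(T)}$ on the cube, so concavity may fail. This leads to the question of this note: \emph{how many peaks can the function that is being maximized have?} The spectral gap may be as small as $\e^{-cT}$, and perturbation theory alone gives only a bound exponential in $T$.

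For $d=1$ the parameter is an inverse temperature, and the question is tied to the behaviour of Gibbs measures near temperature zero. For locally constant potentials these measures converge (Br\'emont \cite{Br}). Following the examples of van Enter and Ruszel \cite{ER} for continuous spins, Chazottes and Hochman \cite{CH} found a Lipschitz potential for which they oscillate forever. Further constructions are due to Coronel and Rivera-Letelier \cite{CR} and to Bissacot, Garibaldi and Thieullen \cite{BGT}. Rates of convergence of the pressure are studied in \cite{KQ} and \cite{Le}. To our knowledge, the possible frequency of the oscillations has not been determined, nor bounded by a polynomial.

We show that for $d=1$ there are at most $T^{1+o(1)}$ peaks. The exponent $1$ depends neither on the subshift nor on the H\"older exponent. Conversely, for every subpolynomial function $\omega$ there is a family whose likelihood has $T\omega(T)$ peaks along a sequence of values of $T$, simultaneously for all samples of polynomial size. The same two statements hold for the total variation of the Gibbs measures as a function of the inverse temperature.

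The upper bound rests on the observation that, up to an error of small norm, a power of the transfer operator at inverse temperature $T$ has rank only $T^{o(1)}$. The likelihood equation then becomes a system of two holomorphic equations, one of which has very small growth. We count its solutions by averaging over the right hand side, a device known from the transcendental B\'ezout problem \cite{Ca}. Counting only features of a given size follows the approach of persistent homology, see \cite{BPPSS}. For $d\ge2$ we combine Taylor approximation with B\'ezout's theorem, as in \cite{Yo} and \cite{BPPSS}. The lower bound uses two competing phases and a sequence of ever smaller perturbations, like \cite{CH} and \cite{CR}. The new point is to produce more than $T$ oscillations at a single scale. We use the model and the terminology of \cite{DKLL}, but none of its theorems.

Section \ref{sec:2} states the results. Section \ref{sec:3} collects estimates from thermodynamic formalism and complex analysis. The upper bounds are proved in Section \ref{sec:4} and the lower bound in Section \ref{sec:5}. Section \ref{sec:6} contains applications.

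\section{Main results}\label{sec:2}

\subsection{Peaks of the likelihood}

Let $\Omega$ be a topologically mixing one-sided subshift of finite type with shift $\sigma$. We write $\Omega^n$ for the set of admissible words of length $n$, $[w]$ for the cylinder of $w$, and $S_nh=\sum_{j<n}h\circ\sigma^j$. Let $\var_jh$ be the largest oscillation of $h$ on a cylinder of length $j$. For $0<\rho<1$, let $H_\rho$ be the Banach algebra of functions $h:\Omega\to\C$ for which
\[\|h\|=\|h\|_\infty+|h|_\rho<\infty,\qquad|h|_\rho=\sup_{j\ge1}\rho^{-j}\var_jh.\]
For real $F\in H_\rho$ the transfer operator $\LL_Fh(x)=\sum_{\sigma y=x}\e^{F(y)}h(y)$ has the leading eigenvalue $\Lambda=\e^{P(F)}$, an eigenmeasure $\nu$ of mass one, and an eigenfunction $\varphi>0$ with $\nu(\varphi)=1$. The invariant Gibbs measure is $\mu=\varphi\nu$.

Fix real $f_0,\ldots,f_d\in H_\rho$. Objects belonging to $F_\theta$ carry the index $\theta$, and $P(\theta)=P(F_\theta)$. We always assume that $f_1,\ldots,f_d$ are \emph{linearly independent as cohomology classes}, that is, no nontrivial linear combination is cohomologous to a constant. A \emph{log-likelihood of sample size $n$} is one of the functions
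\[\ell(\theta)=\log\nu_\theta[w]\qquad\text{or}\qquad\ell(\theta)=\log\mu_\theta[w],\qquad w\in\Omega^n.\]

\begin{definition}
Let $\gamma>0$. A \emph{$\gamma$-peak} of $\ell$ is a nonempty bounded open set $O\subset\R^d$ with
\[\max_{\overline O}\ell\ge\max_{\partial O}\ell+\gamma.\]
We denote by $\NN(\ell,T,\gamma)$ the largest number of pairwise disjoint $\gamma$-peaks in $[-T,T]^d$.
\end{definition}

\subsection{One parameter}

\begin{theorem}\label{th:upper}
Let $d=1$. For every $\eps>0$ there is $C_\eps$ such that
\[\NN(\ell,T,\gamma)\le C_\eps T^\eps\bigl(T+\log(1/\gamma)\bigr)\]
for all $T\ge2$, all $0<\gamma\le1$ and all log-likelihoods $\ell$ of any sample size.
\end{theorem}

No fixed subpolynomial function can replace $T^\eps$, even if only very high peaks are counted.

\begin{theorem}\label{th:lower}
Let $\omega\ge1$ satisfy $\log\omega(T)/\log T\to0$. On the full shift on eight letters there are a function $f\in\bigcap_\rho H_\rho$, a union $E$ of four cylinders of length one, and a sequence $T_m\to\infty$ such that the family $F_t=tf$ has the following properties.
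\begin{enumerate}
\item For every word $w$ of length $1\le n\le T_m^m$, the function $\ell(t)=\log\nu_t[w]$ satisfies $\NN(\ell,T_m,T_m)\ge T_m\,\omega(T_m)$.
\item $\displaystyle\int_0^{T_m}\Bigl|\frac{\mathrm d}{\mathrm dt}\mu_t(E)\Bigr|\d t\ge T_m\,\omega(T_m)$.
\end{enumerate}
\end{theorem}

The upper bound matching (2) is Corollary \ref{cor:tv}.

\subsection{Several parameters}

Put $\delta=h_{\mathrm{top}}(\sigma)/\log(1/\rho)$.

\begin{theorem}\label{th:multi}
For any $d\ge1$ there are $C_0$ and $C$ such that the following holds for all $T\ge2$, all $0<\gamma\le1$ and all log-likelihoods $\ell$.
\begin{enumerate}
\item If the sample size is at least $\e^{C_0T}$, then $\ell$ is strictly concave on $[-T,T]^d$.
\item For every sample size, $\NN(\ell,T,\gamma)\le C(T\log T)^d\bigl(T^{1+\delta}+\log(1/\gamma)\bigr)^{d+1}$.
\end{enumerate}
\end{theorem}

We do not claim that the exponent in (2) is optimal for $d\ge2$.

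\section{Preliminaries}\label{sec:3}

The letters $C,c$ denote positive constants that may change from line to line. They may depend on the family and on $\eps$, but never on $T$, $n$, $w$ or $\gamma$. On $\C^d$ we use the maximum norm. We take from \cite{Bo,PP} the Ruelle--Perron--Frobenius theorem, the Gibbs inequality, Liv\v sic's theorem, and the formulas for the first two derivatives of the pressure.

\subsection{Gibbs measures with large potentials}

Write $\Pi h=\nu(h)\varphi$. Let $\widetilde F=F-P(F)+\log\varphi-\log\varphi\circ\sigma$ be the normalized potential, so that $\LL_{\widetilde F}\1=\1$. Explicit estimates of the following kind are known, see \cite{St}. We give the usual cone argument, because the linear dependence of the exponents on $T$ matters.

\begin{lemma}\label{lem:gap}
Let $F$ be real with $\|F\|\le T$, where $T\ge1$. With $C$ depending only on $\Omega$ and $\rho$:
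\begin{enumerate}
\item $\|\log\varphi\|\le CT$, and $\nu[i]\ge\e^{-CT}$ for every letter $i$;
\item $\|\Lambda^{-j}\LL_F^j-\Pi\|\le\e^{CT}(1-\e^{-CT})^j$ for all $j\ge0$;
\item $P$ and $\Pi$ extend holomorphically to the complex ball of radius $\e^{-CT}$ about $F$, and are bounded there by $\e^{CT}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Bounded distortion and $\varphi=\lim\Lambda^{-j}\LL_F^j\1$ give $|\log\varphi|_\rho\le CT$. Choose $p$ with $\sigma^p[i]=\Omega$ for all letters $i$. Then (1) follows from $\varphi=\Lambda^{-p}\LL_F^p\varphi$ and $\nu[i]=\Lambda^{-p}\nu(\LL_F^p\1_{[i]})$.

Thus $\|\widetilde F\|\le CT$. Let $\mathcal C_b=\{h>0:|\log h|_\rho\le b\}$ and $\rho'=(1+\rho)/2$. If $b$ is a sufficiently large multiple of $T$, then $\mathcal P=\LL_{\widetilde F}$ maps $\mathcal C_b$ into $\mathcal C_{\rho'b}$. For $h\in\mathcal C_b$ we have $\mathcal P^ph\ge\e^{-CT}\mu(h)$. Hence $\mathcal P^ph-\kappa\mu(h)\in\mathcal C_b$ with $\kappa=(1-\rho')\e^{-CT}$. By iteration, $\mathcal P^{pj}h$ is a constant plus a function $h_j\in\mathcal C_b$ with $\mu(h_j)=(1-\kappa)^j\mu(h)$, and $\|h_j\|\le\e^{CT}\mu(h_j)$. Since $h+2\in\mathcal C_b$ for every real $h$ with $\|h\|\le1$, this proves (2).

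By (2), the resolvent of $\Lambda^{-1}\LL_F$ is bounded by $\e^{CT}$ on a circle of radius $\e^{-CT}$ about $1$ that encloses no other spectrum. A Neumann series gives (3).
\end{proof}

The next lemma is a pointwise version of a coarse convexity estimate of Kucherenko and Quas \cite{KQ}.

\begin{lemma}\label{lem:var}
For $\theta\in[-T,T]^d$, all eigenvalues of $\nabla^2P(\theta)$ are at least $\e^{-CT}$.
\end{lemma}

\begin{proof}
Let $s$ be a unit vector and $f=\sum_{i\ge1}s_if_i$. By Liv\v sic's theorem, $f$ has different averages on two periodic orbits. Repeating them and adding connecting words, we find words $v_1,v_2$ with the same length, first letter and last letter such that
\[|S_rf(vv_1x)-S_rf(vv_2x)|\ge3,\qquad r=|v|+|v_1|,\]
whenever $vv_1x\in\Omega$. The difference is Lipschitz in $s$, uniformly in $v$ and $x$. With $2$ in place of $3$, finitely many pairs $(v_1,v_2)$ therefore serve for all $s$.

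Drop the index $\theta$, and put $u=\sum_{j\ge1}\LL_{\widetilde F}^j(f-\mu(f))$ and $\chi=f-\mu(f)+u-u\circ\sigma$. Then $\|u\|\le\e^{CT}$ by Lemma \ref{lem:gap}, and $\LL_{\widetilde F}\chi=0$. So the functions $\chi\circ\sigma^j$ are orthogonal, and the second derivative of $P$ in direction $s$ equals $r^{-1}\mu((S_r\chi)^2)$ for every $r$.

Fix the length $|v|\le CT$ so that $\var_{|v|}u\le1$. Then the values of $S_r\chi$ at $vv_1x$ and $vv_2x$ differ by at least $1$, while those of $S_r\widetilde F$ differ by at most $CT$. Pairing these preimages of $x$ gives
\[\mu((S_r\chi)^2)=\mu\bigl(\LL_{\widetilde F}^r(S_r\chi)^2\bigr)\ge\e^{-CT}\mu(\sigma^{-|v|}[v_1]).\]
Finally $\mu[v_1]\ge\e^{-CT}$ and $r\le CT$.
\end{proof}

\subsection{The form of the likelihood}

We prove Theorems \ref{th:upper} and \ref{th:multi} for the slightly larger class of functions
\begin{equation}\label{eq:general}
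\ell(\theta)=\log\int_{[w]}g\circ\sigma^n\d\nu_\theta\qquad\text{or}\qquad\ell(\theta)=\log\int_{[w]}g\circ\sigma^n\d\mu_\theta,
\end{equation}
where $n\ge0$, $w\in\Omega^n$, $g\ge1$ and $\|g\|\le3$. Fix $x_w\in[w]$, and put
\[W_\theta h(x)=g(x)\,\e^{S_nF_\theta(wx)-S_nF_\theta(x_w)}h(wx)\]
if $wx\in\Omega$, and $W_\theta h(x)=0$ otherwise. This operator is entire in $\theta$, and $\|W_\theta\|\le\e^{C(1+|\theta|)}$ by bounded distortion. The eigenmeasure equation gives
\begin{equation}\label{eq:form}
\ell(\theta)=S_nF_\theta(x_w)-nP(\theta)+\log\Phi(\theta).
\end{equation}
Here $\Phi=\nu_\theta(W_\theta\1)$ in the first case and $\Phi=\nu_\theta(W_\theta\varphi_\theta)$ in the second. For any fixed $x_*\in\Omega$ this reads
\begin{equation}\label{eq:Phi}
\Phi=\frac{(\Pi_\theta W_\theta\1)(x_*)}{(\Pi_\theta\1)(x_*)}\qquad\text{or}\qquad\Phi=\frac{(\Pi_\theta W_\theta\Pi_\theta\1)(x_*)}{(\Pi_\theta\1)(x_*)}.
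\end{equation}
By Lemma \ref{lem:gap}, the numerators and denominators are at least $\e^{-C(1+|\theta|)}$ for real $\theta$.

\subsection{Approximation by operators of finite rank}

We use the norm $\|h\|_T=\|h\|_\infty+T^{-1}|h|_\rho$ and the associated operator norm. The following is the classical approximation by locally constant functions (cf.\ \cite[Chapter 10]{PP}), with its dependence on $T$.

\begin{lemma}\label{lem:LY}
Let $G_*$ be a real normalized potential with Gibbs measure $\mu_*$. Let $E_k$ be the conditional expectation under $\mu_*$ given the first $k$ coordinates. Let $G$ be complex with $|G|_\rho\le C_1T$ and $\operatorname{Re}S_kG\le S_kG_*+C_1$. Then, with $C$ depending only on $C_1$ and $\rho$,
\[\|\LL_G^k\|_T\le C,\qquad\|\LL_G^k(1-E_k)\|_T\le CT\rho^k,\qquad\|\LL_G^kE_kh\|_T\le C\bigl\|\LL_{G_*}^kE_k|h|\bigr\|_\infty.\]
\end{lemma}

\begin{proof}
Let $x,x'$ agree in the first $j\ge1$ places, and let $y,y'$ be corresponding preimages under $\sigma^k$. Name them so that $a=S_kG(y)$ and $a'=S_kG(y')$ satisfy $|\e^a|\ge|\e^{a'}|$. Then
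\[|\e^ah(y)-\e^{a'}h(y')|\le CT\rho^j|\e^ah(y)|+|\e^{a'}|\var_{j+k}h.\]
Summing over the preimages gives
\[\|\LL_G^kh\|_T\le C\bigl\|\LL_{G_*}^k|h|\bigr\|_\infty+CT^{-1}\sup_{j\ge1}\rho^{-j}\var_{j+k}h.\]
Apply this to $h$, to $h-E_kh$ and to $E_kh$.
\end{proof}

\subsection{A B\'ezout estimate}

\begin{lemma}\label{lem:bezout}
Let $D,U$ be holomorphic on the bidisc of radius $2$ in $\C^2$, with $D(0,0)=1$, $|D|\le\e^A$ and $|U|\le\e^Q$, where $A,Q\ge1$. Then there is a real $y$ with $|y|<\e^{-Q}$ such that the system $D=0$, $U=y$ has at most $CAQ$ solutions in the closed unit bidisc. The constant is absolute.
\end{lemma}

\begin{proof}
By the submean inequality, $\log|D|$ has $L^1$-norm at most $CA$ on the bidisc of radius $7/4$. By the Poincar\'e--Lelong formula, the curve $X=\{D=0\}$ has area at most $CA$ in the bidisc of radius $3/2$. Let $\chi\ge0$ be a fixed smooth function, compactly supported in that bidisc and equal to $1$ on the closed unit bidisc.

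For all but countably many $y$, the function $U-y$ vanishes identically on no irreducible component of $X$. The Poincar\'e--Lelong formula on the normalization of $X$ then bounds the number of solutions by
\[\int_X\log|U-y|\,dd^c\chi\le C\int_{X\cap\operatorname{supp}\chi}\bigl|\log|U-y|\bigr|\d\mathrm{Area}.\]
At each point of $X$, the mean of the last integrand over $y\in(-\e^{-Q},\e^{-Q})$ is at most $CQ$.
\end{proof}

\section{Proof of the upper bounds}\label{sec:4}

\begin{definition}\label{def:red}
Let $\theta_*\in[-T,T]^d$, $c/T\le r\le T$ and $A\ge1$. A \emph{reduction at $\theta_*$ of radius $r$ and size $A$} consists of a real operator $K$ of finite rank on $H_\rho$ and a family
\[B_\theta h=\e^{-a(\theta)}\e^{-u_\theta}\LL_{F_\theta}^m(\e^{u_\theta}h),\qquad\theta\in\C^d,\ |\theta-\theta_*|<4r.\]
Here $1\le m\le CT$. The maps $a$ and $\theta\mapsto u_\theta\in H_\rho$ are affine and real for real $\theta$, with $|\nabla a|\le CT$ and $\|u_\theta\|\le CT$. We require:
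\begin{enumerate}
\item[(a)] $\|B_\theta-K\|_T\le1/8$;
\item[(b)] $\zeta(\theta):=\e^{a(\theta)-mP(\theta)}\le1$ for real $\theta$;
\item[(c)] $\|K\|_T\le CT$ and $(2+8\|K\|_T)^{1+\rank K}\le\e^A$.
\end{enumerate}
\end{definition}

Note that $1/\zeta(\theta)$ is the leading eigenvalue of $B_\theta$.

\begin{proposition}\label{prop:red}
\begin{enumerate}
\item At every $\theta_*\in[-T,T]^d$ there is a reduction of radius $c/\log T$ and size $CT^\delta$.
\item Let $d=1$ and $0<\eps<1/2$. If $T$ is large and $T/2\le|\theta_*|\le T$, there is a reduction at $\theta_*$ of radius $cT^{1-\eps}$ and size $CT^{3\eps}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Put $G_*=\widetilde F_{\theta_*}$ and $G_\theta=G_*+F_\theta-F_{\theta_*}$. For $|\theta-\theta_*|\le1/k$, Lemma \ref{lem:LY} applies with constants independent of $k$. Let $k\ge1$ be minimal such that its second bound is at most $1/32$. Put $B_\theta=2\LL_{G_\theta}^k$ and $K=2\LL_{G_*}^kE_k$. Then $\|K\|_T\le C$ and $\rank K\le\#\Omega^k\le CT^\delta$. By Cauchy's estimate, $\|B_\theta-B_{\theta_*}\|_T\le1/16$ for $|\theta-\theta_*|\le c/k$, which gives (a). Since $P$ is Lipschitz, (b) holds for small $c$.

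(2) By symmetry we may assume $\theta_*>0$, and we write $t$ for $\theta$. Let $\beta$ be the maximum of $\int f_1\d\mu$ over invariant probabilities. We use the standard subaction (cf.\ \cite{CLT})
\[u(x)=\sup_{j\ge0}\max_{\sigma^jy=x}S_j(f_1-\beta)(y).\]
It is bounded because orbit segments can be closed up to periodic orbits, and it lies in $H_\rho$ by bounded distortion. By construction,
\[\bar f:=f_1-\beta+u-u\circ\sigma\le0.\]
So $\bar P(t)=P(f_0+t\bar f)$ is nonincreasing. By the variational principle it is at least $\min f_0$. Put $\eps'=\frac14\eps\log(1/\rho)$, and fix $t_0\ge0$ such that
\begin{equation}\label{eq:flat}
\bar P(t)\ge\bar P(t_0)-\eps'\qquad\text{for all }t\ge t_0.
\end{equation}
Let $G_*$ be the normalization of $f_0+t_0\bar f$. It does not depend on $T$. Put $G_t=G_*+(t-t_0)\bar f$.

If $T\ge4t_0$ and $|t-\theta_*|\le T/4$, then $\operatorname{Re}G_t\le G_*$, so Lemma \ref{lem:LY} applies for every $k$. Take $k$ minimal with $\rho^k\le T^{-2}$, and put $\Gamma=\LL_{G_{\theta_*}}^kE_k$. The first two bounds of the lemma give
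\[\|\LL_{G_{\theta_*}}^{2k}-\Gamma^2\|_T\le C/T.\]
The third bound and the Gibbs inequality for the fixed measure $\mu_*$ give
\begin{equation}\label{eq:L1}
\|\Gamma h\|_T\le C\|h\|_{L^1(\mu_*)}.
\end{equation}
In particular $\Gamma$ has an integral kernel bounded by $C$, so its Hilbert--Schmidt norm on $L^2(\mu_*)$ is at most $C$. Truncating its singular value decomposition, we obtain a real operator $\Gamma_N$ of rank at most $N$ with $\|\Gamma-\Gamma_N\|_{L^2\to L^2}\le CN^{-1/2}$. By \eqref{eq:L1}, $\|\Gamma^2-\Gamma\Gamma_N\|_T\le CN^{-1/2}$.

Now put $Y=\e^{2k\eps'}\le CT^\eps$, $B_t=Y\LL_{G_t}^{2k}$ and $K=Y\Gamma\Gamma_N$. The family $B_t$ has the form required in Definition \ref{def:red}, and (b) follows from \eqref{eq:flat}. For $|t-\theta_*|\le T/8$, Cauchy's estimate yields
\[\|B_t-K\|_T\le CY\bigl(|t-\theta_*|/T+1/T+N^{-1/2}\bigr).\]
So (a) holds with $r=cT^{1-\eps}$ and some $N\le CT^{2\eps}$. Since $\|K\|_T\le CY$, condition (c) holds with $A=CT^{3\eps}$.
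\end{proof}

\begin{proposition}\label{prop:eq}
Suppose a reduction of radius $r$ and size $A$ is given. Let $\ell$ be as in \eqref{eq:general} with $n\le\e^{C_0T}$. Then there are holomorphic functions $D$, $V$ and $U=(U_1,\ldots,U_d)$ on $\{|z|<2,\ |\theta-\theta_*|<2r\}$, real at real points, such that
\[D(0,\theta)=1,\qquad|D|\le\e^A,\qquad|U|,|V|\le\e^{CAT}.\]
For real $\theta$ they satisfy, at the point $(\zeta(\theta),\theta)$,
\[D=0,\qquad|\partial_zD|,|V|\ge\e^{-CAT},\qquad U=V\,\nabla\ell(\theta).\]
\end{proposition}

\begin{proof}
For $|z|<4$ put $R=B_\theta-K$ and $Z=zK(1-zR)^{-1}$. Then $1-zB_\theta=(1-Z)(1-zR)$ and $\|Z\|_T\le8\|K\|_T$. Define
\[D=\det(1-Z),\qquad J=D\cdot(1-zB_\theta)^{-1}.\]
By (c), $|D|\le\e^A$. For a vector $h$ and a functional $\xi$,
\[\xi\bigl(D(1-Z)^{-1}h\bigr)=\det(1-Z+h\otimes\xi)-\det(1-Z).\]
Hence $J$ is holomorphic also where $D=0$, and $\|J\|_T\le4\e^A$.

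Let $\theta$ be real. By the Weinstein--Aronszajn formula \cite[IV.6]{Ka}, the zeros of $D(\cdot,\theta)$ are the reciprocals of the eigenvalues of $B_\theta$ of modulus greater than $1/4$, with algebraic multiplicities. So $\zeta=\zeta(\theta)$ is a simple zero, and $c/T\le\zeta\le1$. By Lemma \ref{lem:gap}(2), all other zeros are at distance at least $\e^{-CT}$ from $\zeta$.

By Jensen's formula there are at most $A/\log2$ zeros $z_i$ in $|z|<2$. Dividing $D$ by the factors $2(z-z_i)/(4-\bar z_iz)$ leaves a function $D_1$ without zeros in that disc, with $|D_1|\le\e^A$ and $|D_1(0)|\ge1$. Harnack's inequality gives $|D_1(\zeta)|\ge\e^{-2A}$. Therefore $|\partial_zD(\zeta,\theta)|\ge\e^{-CAT}$.

Put $\widehat J=\e^{u_\theta}J\e^{-u_\theta}$ and $\Delta=-z\partial_zD$. Comparing residues shows that $\widehat J=\Delta\Pi_\theta$ at $z=\zeta$. In the two cases of \eqref{eq:Phi} define, respectively,
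\[(H_1,H_2)=\bigl(\widehat JW_\theta\1,\ \widehat J\1\bigr)(x_*)\qquad\text{or}\qquad(H_1,H_2)=\bigl(\widehat JW_\theta\widehat J\1,\ \Delta\widehat J\1\bigr)(x_*).\]
These functions are bounded by $\e^{CAT}$ for $|z|<3$. At $(\zeta,\theta)$ they have modulus at least $\e^{-CAT}$, and $H_1/H_2=\Phi$. Let $V=z\,\partial_zD\,H_1H_2$ and
\[U_i=V\Bigl[S_nf_i(x_w)-\frac nm\Bigl(\partial_ia+\frac{\partial_iD}{z\,\partial_zD}\Bigr)+\Bigl(\partial_i-\frac{\partial_iD}{\partial_zD}\,\partial_z\Bigr)\log\frac{H_1}{H_2}\Bigr].\]
The factor $V$ clears all denominators, so $U$ is holomorphic, and Cauchy's estimates give the upper bounds. Since $\partial_i\zeta=-\partial_iD/\partial_zD$, formula \eqref{eq:form} shows that the bracket equals $\partial_i\ell$ at $(\zeta,\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:multi}]
\emph{Part 1.} By \eqref{eq:Phi}, Lemma \ref{lem:gap}(3) and Cauchy's estimates, $\|\nabla^2\log\Phi\|\le\e^{CT}$ on the cube. The claim follows from \eqref{eq:form} and Lemma \ref{lem:var}.

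\emph{Part 2.} Every peak contains a local maximum, so by Part 1 we may assume $n\le\e^{C_0T}$. Let $\gamma'=\gamma/(4dT)$. If $y\in\R^d$ and $|y|\le\gamma'$, then $\ell-\langle y,\cdot\rangle$ has a local maximum in every $\gamma$-peak. By the area formula,
\begin{equation}\label{eq:area}
(2\gamma')^d\,\NN(\ell,T,\gamma)\le\int_{[-T,T]^d\cap\{|\nabla\ell|\le\gamma'\}}|\det\nabla^2\ell|\d\theta.
\end{equation}
Cover $[-T,T]^d$ by $C(T\log T)^d$ cubes $I=\{|\theta-\theta_*|\le r\}$, with $r$ and $A$ as in Proposition \ref{prop:red}(1). Put $Q=CAT+\log(1/\gamma')$. For suitable $C$, the functions $D,U,V$ and their first two derivatives are bounded by $\e^Q$ on the polydisc with radii $3/2$ and $3r/2$. Moreover $|\partial_zD|,|V|\ge\e^{-Q}$ on the graph of $\zeta$.

Let $\widetilde D,\widetilde U,\widetilde V$ be the Taylor polynomials at $(0,\theta_*)$ of degree $\lceil\kappa Q\rceil$. On that polydisc the errors are at most $\e^{(C-c\kappa)Q}$ in the $C^2$-norm. For large $\kappa$ and $\theta\in I$, we have $|\partial_z\widetilde D|\ge\e^{-Q}/2$ on the real interval $|z-\zeta(\theta)|\le\e^{-3Q}$. Hence $\widetilde D$ has exactly one zero $\tilde\zeta(\theta)$ there. It is analytic in $\theta$, and $|\tilde\zeta-\zeta|\le\e^{(C-c\kappa)Q}$. By implicit differentiation,
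\[\Psi(\theta)=(\widetilde U/\widetilde V)(\tilde\zeta(\theta),\theta)\]
is within $\e^{(C-c\kappa)Q}$ of $\nabla\ell$ in $C^1(I)$, and both have derivatives bounded by $\e^{CQ}$.

Fix a large constant $\kappa$. Then the contribution of $I$ to \eqref{eq:area} is at most
\[(\gamma')^d+\int_{I\cap\{|\Psi|\le2\gamma'\}}|\det\nabla\Psi|\d\theta.\]
Each preimage of a regular value $y$ of $\Psi$ gives a nondegenerate solution of the polynomial system $\widetilde D=0$, $\widetilde U=y\widetilde V$. By B\'ezout's theorem there are at most $CQ^{d+1}$ of these. By the area formula again, the contribution of $I$ is at most $C(\gamma')^dQ^{d+1}$. Sum over the cubes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Passing to connected components, we may assume that the peaks are intervals. Let $T$ be large. We first count disjoint $\gamma$-peaks in $\{T/2\le|t|\le T\}$. By Theorem \ref{th:multi}(1) we may assume $n\le\e^{C_0T}$. With $r$ and $A$ as in Proposition \ref{prop:red}(2), divide this set into $CT^\eps$ intervals $I$ of length at most $r$. At most $CT^\eps$ peaks contain a division point.

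On a peak contained in $I$, the derivative $\ell'$ takes a value $\ge\gamma/T$ and a value $\le-\gamma/T$. The function $V(\zeta(t),t)$ has constant sign on $I$. So on this peak $U(\zeta(t),t)$ takes every value in $(-\e^{-Q},\e^{-Q})$, where $Q=CAT+\log(1/\gamma)$. After rescaling $t$, Lemma \ref{lem:bezout} shows that $I$ contains at most $CAQ$ peaks. The total is at most $CT^{7\eps}(T+\log(1/\gamma))$.

Sum this bound over $T,T/2,T/4,\ldots$, adding one peak for each division point, until an interval of bounded length remains. There the same argument, with Proposition \ref{prop:red}(1), gives $C(1+\log(1/\gamma))$ peaks. Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{Proof of the lower bound}\label{sec:5}

Let $X=\{0,1\}^{\mathbb N_0}$. For real H\"older functions $g,\psi$ on $X$, let $\lambda_t$ be the invariant Gibbs measure of $tg$, and put
\[\Xi(t)=\int\sinh(t\psi)\d\lambda_t.\]
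We first show that even an exponentially small value of $\Xi$ can decide between two phases. Then we construct a pair $(g,\psi)$ for which $\Xi$ changes sign very often.

\subsection{Two competing phases}

Let $\Omega=X\times X\times\{\pm1\}^{\mathbb N_0}$, with points $(x,y,s)$, and let $E_\pm=\{s_0=\pm1\}$. Define
\begin{equation}\label{eq:f}
f(x,y,s)=g(x)+y_0\bigl(s_0\psi(x)-a\bigr)-b\,\1_{\{s_0\ne s_1\}}.
\end{equation}

\begin{lemma}\label{lem:amp}
Let $\|g\|,\|\psi\|\le1$ in $H_{1/2}$. There is $a>1$ such that for all large $b$ and $t$ the Gibbs measures of $tf$ satisfy
\[\pm\,\Xi(t)\ge\e^{-t}\quad\Longrightarrow\quad\nu_t(E_\mp),\ \mu_t(E_\mp)\le\e^{-bt/2}.\]
\end{lemma}

\begin{proof}
By symmetry, assume $\Xi(t)\ge\e^{-t}$. Let $\LL_\pm,\Lambda_\pm,\varphi_\pm,\nu_\pm$ belong to the potentials $G_\pm=tg+\log(1+\e^{-at\pm t\psi})$ on $X$. For large $a$, Lemma \ref{lem:gap}(3) and Taylor's formula give
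\[P(G_+)-P(G_-)=2\e^{-at}\Xi(t)+O(\e^{(C-2a)t})\ge\e^{-(a+1)t}.\]
Fix such an $a$. The constants below do not depend on $b$.

The operator $\LL_{tf}$ preserves the functions of the form $h_{s_0}(x)$, and acts on them by
\[(\LL_{tf}h)_\pm=\LL_\pm h_\pm+\e^{-bt}\LL_\mp h_\mp.\]
Let $\Lambda$ be its leading eigenvalue. Testing $\nu_t$ against $h_+=0$, $h_-=\varphi_-$ gives
\[(\Lambda-\Lambda_-)\int_{E_-}\varphi_-\d\nu_t=\e^{-bt}\Lambda_-\int_{E_+}\varphi_-\d\nu_t.\]
The same identity with the signs interchanged shows that $\Lambda\ge\Lambda_+$. Hence $\Lambda-\Lambda_-\ge\e^{-Ct}$ and $\nu_t(E_-)\le\e^{(C-b)t}$.

The eigenfunction $\lim\Lambda^{-j}\LL_{tf}^j\1$ has the form $h_{s_0}(x)$. Bounded distortion in the variable $x$ gives $\max h_\pm\le\e^{Ct}\min h_\pm$. Integrating the eigenvalue equation against $\nu_-$ yields
\[(\Lambda-\Lambda_-)\nu_-(h_-)=\e^{-bt}\nu_-(\LL_+h_+).\]
So $\max h_-\le\min h_+$ for large $b$. Therefore $\mu_t(E_-)\le\nu_t(E_-)/\nu_t(E_+)$.
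\end{proof}

\subsection{Many sign changes at one scale}

Call $(g,\psi)$ \emph{sparse of order $L\ge2$} if
\begin{itemize}
\item both functions depend only on $x_0,\ldots,x_{L-1}$;
\item $g=0$ when at most one of these letters is $1$, and $g<0$ otherwise;
\item $|\psi|\le|g|/2$.
\end{itemize}
Call an interval \emph{alternating} if it contains four points $t$ at which $|\Xi(t)|>\e^{-t}$ and the signs of $\Xi(t)$ alternate.

\begin{proposition}\label{prop:scale}
Let $(g,\psi)$ be sparse, $0<\rho<1$ and $m\ge1$. There is $c>0$ with the following property. For all large $T$ there is a sparse pair, at distance $o(1)$ from $(g,\psi)$ in $H_\rho$, for which $[T/2,T]$ contains at least $T^{1+c}$ disjoint alternating intervals of length at most $T^{-m}$.
\end{proposition}

\begin{proof}
Let $L$ be the order of the pair. Constants may depend on the pair, on $\rho$ and on $m$. Throughout, $t=sT$ with $1/2\le s\le1$.

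We first perturb $g$ so that the pressure is nearly a polygon with $T^c$ sides. This gives a function $q$ that oscillates $T^c$ times. We then compose $q$ with a polynomial of degree almost $T$, and express the result through measures of cylinders.

\emph{Step 1: the perturbation of $g$.} Put
\[p=\lfloor c_0\log T\rfloor,\qquad N=2^p,\qquad l=L+2+(2p+1)(2L+1),\qquad k=3l.\]
Here $c_0>0$ is so small that $\rho^{-k}\le T^{1/4}$ for large $T$.

Let $\chi(s)=\log(N(1+\e^{-s}))$. The tangent of $\chi$ at $s\in[1/2,1]$ has intercept $\chi(s)-s\chi'(s)\in(\log N,\log2N)$. The derivative $-s\chi''(s)$ of this intercept lies between two negative constants. Let $\mathcal J$ be the set of integers $j$ such that $\log j$ is the intercept at some $s_j\in[1/2,1]$. Then $\#\mathcal J\ge cN$, and consecutive points $s_j$ are at least $c/N$ apart. Write the tangent at $s_j$ as $\log j-\pi_js$, where $0<\pi_j<1$.

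Let $\langle r\rangle$ denote the word $10^{r-1}$. A \emph{codeword} is $\langle L+2\rangle$ followed by $2p+1$ blocks, each equal to $\langle L\rangle\langle L+1\rangle$ or $\langle L+1\rangle\langle L\rangle$. There are $2N^2$ codewords, all of length $l$. In a concatenation, their starting points are recognized by the pattern $10^{L+1}$. Choose disjoint sets $\mathcal W_j$ of codewords with $\#\mathcal W_j=j$, for $j\in\mathcal J$.

A word of length $k$ has \emph{type $j$} if it occurs in a concatenation of words from $\mathcal W_j$. It then contains a whole codeword, so $j$ is unique. It has \emph{type $0$} if it contains at most two ones. All other words of length $k$ are \emph{bad}. Define $g'(x)$ in terms of the word $x_0\ldots x_{k-1}$ by
\[g'(x)=\begin{cases}0&\text{if it contains at most one }1,\\-1/T&\text{if it contains exactly two ones},\\-\pi_j/(lT)&\text{if it has type }j\in\mathcal J,\\-T^{-1/2}&\text{if it is bad}.\end{cases}\]
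Then $\|g'\|\le2T^{-1/4}$. For the rest of the proof, $P_1(t)$ and $\lambda_t$ denote the pressure and the invariant Gibbs measure of $t(g+g')$. Note that $0\le P_1\le\log2$.

\emph{Step 2: the pressure.} Let $P_*=l^{-1}\max_j(\log j-\pi_js)$. We claim that
\begin{equation}\label{eq:polygon}
P_*\le P_1(t)\le P_*+T^C\e^{-\sqrt T/2}.
\end{equation}
The lower bound holds because $g$ vanishes on concatenations of codewords.

For the upper bound we discard $g\le0$ and consider the windows of length $k$ in a long word. Two adjacent windows that are not bad have the same type. Indeed, if one has type $j\in\mathcal J$, their overlap contains a codeword from $\mathcal W_j$. A word formed by $r$ consecutive windows of type $j$ is a concatenation from $\mathcal W_j$, apart from fewer than $l$ letters at each end. So there are at most $T^Cj^{r/l}$ such words. For type $0$ there are at most $(k+1)^{2r/k+4}$. Since $P_*\ge c$, all runs of $r$ windows that are not bad have total weight at most $T^C\e^{rP_*}$.

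The bad windows have total weight at most $2^k\e^{-\sqrt T/2}$. Summing over their positions bounds the partition function for $n$ windows by $T^C\e^{nP_*}(1+T^C\e^{-\sqrt T/2})^n$. This proves \eqref{eq:polygon}.

\emph{Step 3: an oscillating polynomial.} Put
\[q(t)=N(1+\e^{-t/T})\e^{-lP_1(t)}-1=\e^{\chi(s)-lP_1(t)}-1.\]
By \eqref{eq:polygon}, $q\le0$ at each point $Ts_j$. Since $\chi''\ge c$, we have $q\ge cN^{-2}$ midway between consecutive points. So there are at least $cN$ disjoint intervals $I_j\subset[T/2,T]$ on which $q$ passes from a value $\le0$ to a value $\ge cN^{-2}$.

For $0\le\xi\le cN^{-2}$, let $t_j(\xi)$ be the first point of $I_j$ at which $q=\xi$. It increases with $\xi$. Divide $[0,cN^{-2}]$ into $\lceil T^{m+1}\rceil$ equal parts. The increments of all the $t_j$ over all the parts add up to at most $T$. Hence on some part all increments are at most $T^{-m}$. Let $M=\lfloor T/\log^2T\rfloor$, and subdivide this part by equally spaced points $\xi_0<\cdots<\xi_{2M}$. Expand
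\begin{equation}\label{eq:poly}
R(t):=\prod_{i=1}^M\bigl(q(t)-\xi_{2i-1}\bigr)=\sum_{0\le i,j\le M}c_{ij}\,\e^{-it/T-jlP_1(t)}.
\end{equation}
Then $\sum|c_{ij}|\le(2N+2)^M\le\e^{CT/\log T}$.

Call $t_j(\xi_0),t_j(\xi_2),\ldots,t_j(\xi_{2M})$ the \emph{test points} in $I_j$. At these points $R$ alternates in sign, and $|R|\ge T^{-CM}\ge\e^{-CT/\log T}$. Grouped in fours, they span at least $cNM\ge T^{1+c}$ disjoint intervals of length at most $T^{-m}$.

\emph{Step 4: the perturbation of $\psi$.} Let $v=10^{k-2}10^k$. The potential $g+g'$ depends on $k$ coordinates. Hence, for a word ending in $0^k$, appending $0$ multiplies its $\lambda_t$-measure by $\e^{-P_1}$. Appending $v$ multiplies it by $\e^{-t/T-2kP_1}$, because exactly one new window contains two ones and $g$ vanishes throughout. The words $w_{ij}=v^{i+1}0^{2k(M-i)+jl}$ therefore satisfy
\[\lambda_t[w_{ij}]=\lambda_t[v]\,\e^{-2kMP_1(t)}\,\e^{-it/T-jlP_1(t)}.\]
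Their lengths are $O(T/\log T)$. Put
\[\psi'=\tau\sum_{i,j}c_{ij}\1_{[w_{ij}]},\qquad\tau=\e^{-T/\sqrt{\log T}}.\]
Then $\|\psi'\|\le\tau\e^{CT/\log T}$. The support of $\psi'$ lies in $[v]$, where $g=\psi=0$ and $g'=-1/T$. In particular $|\psi+\psi'|\le|g+g'|/2$. By \eqref{eq:poly},
\[\int\sinh(t\psi')\d\lambda_t=\lambda_t[v]\Bigl(t\tau\,\e^{-2kMP_1(t)}R(t)+O(T^3\|\psi'\|^3)\Bigr).\]
At the test points this has the sign of $R$, and modulus at least $\lambda_t[v]\,\e^{-o(T)}$.

\emph{Step 5: the contribution of $\psi$.} We use a Peierls argument on the two-sided extension of $\lambda_t$. Changing finitely many letters multiplies the conditional probability by $\e^{t\Delta}$, where $\Delta$ is the change in $\sum_{i\in\mathbb Z}(g+g')\circ\sigma^i$.

A \emph{cluster} is a maximal set of positions of ones whose consecutive distances are less than $L$. Almost surely all clusters are finite. If $g(x)<0$, then $[0,L)$ meets exactly one cluster, which has $r\ge2$ points. For given $r$ there are at most $rL^r$ possibilities for it.

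Let $\mathcal E$ be the sum of $|g|$ over the windows of length $L$ that meet this cluster. These windows contain no other ones, so $\mathcal E$ depends only on the cluster. We have $\mathcal E\ge2|\psi(x)|$ and $\mathcal E\ge(r-1)\beta$, where $\beta$ is the least nonzero value of $|g|$. Erasing the cluster raises the sum of $g$ by $\mathcal E$, and changes the sum of $g'$ by at most $rkT^{-1/2}$. So the cluster has probability at most $\e^{-t\mathcal E+rk\sqrt T}$. It follows that
\begin{equation}\label{eq:peierls}
\int_{\{g<0\}}\e^{t|\psi|}\d\lambda_t\le\sum_{r\ge2}rL^r\e^{-(r-1)\beta T/4+rk\sqrt T}\le\e^{-\beta T/5}.
\end{equation}

In particular, with probability at least $1/2$, the function $g$ vanishes on all windows of length $L$ that meet $[-L,2k)$. On this event, overwrite $[-L,2k)$ by $0^Lv$. This leaves the sum of $g$ unchanged and changes the sum of $g'$ by at most $4kT^{-1/2}$. The map is at most $2^{3k}$-to-one. Hence
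\[\lambda_t[v]\ge2^{-3k-1}\e^{-4k\sqrt T}=\e^{-o(T)}.\]

The functions $\psi$ and $\psi'$ have disjoint supports, and $|\int\sinh(t\psi)\d\lambda_t|\le\e^{-\beta T/5}$ by \eqref{eq:peierls}. So at the test points, the function $\Xi$ of the pair $(g+g',\psi+\psi')$ has the sign of $R$ and modulus at least $\e^{-o(T)}>\e^{-t}$.

Finally, let $L'$ exceed $k$ and the lengths of all $w_{ij}$. Subtract a small positive constant from $g+g'$ on the set where $x_0\ldots x_{L'-1}$ contains at least two ones. The resulting pair is sparse of order $L'$. If the constant is small enough, the finitely many strict inequalities for $\Xi$ persist.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Start with $g=-\frac1{10}\1_{[11]}$ and $\psi=0$. For $m=1,2,\ldots$ apply Proposition \ref{prop:scale} with $\rho=1/(m+1)$ and $T=T_m$. We take $T_m\ge m$ so large that $T_m^c\ge\omega(T_m)$ and that the perturbation has norm at most $2^{-m-1}$. Since $\Xi(t)$ depends continuously on the pair, we can also make the perturbations decrease so fast that the strict inequalities of each step persist in the limit. The limit pair lies in every $H_\rho$ and has norms at most $1$ in $H_{1/2}$. Each $[T_m/2,T_m]$ contains $T_m\omega(T_m)$ disjoint alternating intervals of length at most $T_m^{-m}$.

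Define $f$ by \eqref{eq:f}. It is not cohomologous to a constant, as its values at the fixed points show. Let $E=E_+$. For large $m$, Lemma \ref{lem:amp} shows that each alternating interval contributes at least $1$ to the variation of $\mu_t(E)$. This proves (2).

Let $w$ have length $n\le T_m^m$, and suppose that the sign in its last letter is $+$. The other case is symmetric. By the eigenmeasure equation and bounded distortion,
\[\log\nu_t[w]=t\alpha_w-nP(tf)+\log\bigl(\nu_t(E_+)+\e^{-bt}\nu_t(E_-)\bigr)+O(t).\]
Here $|\alpha_w|\le n\|f\|_\infty$, and the constant in $O(t)$ does not depend on $b$. On one of our intervals, $t\alpha_w-nP(tf)$ varies by at most $2\|f\|_\infty$. At the four points, the logarithm is alternately at least $-\log2$ and at most $\log2-bT_m/4$. Fix $b$ large. Then for large $m$, three consecutive points among the four exhibit a $T_m$-peak. Discarding finitely many $m$ gives (1).
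\end{proof}

\section{Applications}\label{sec:6}

The first application bounds the speed of chaotic temperature dependence. It is optimal by Theorem \ref{th:lower}(2).

\begin{corollary}\label{cor:tv}
Let $d=1$. For every $\eps>0$ there is $C_\eps$ such that, for all $h\in H_\rho$ and $T\ge2$,
\[\int_{-T}^T\Bigl|\frac{\mathrm d}{\mathrm dt}\mu_t(h)\Bigr|\d t\le C_\eps\|h\|\,T^{1+\eps}.\]
The same holds for $\nu_t$.
\end{corollary}

\begin{proof}
We may assume that $h$ is real and $\|h\|\le1$. The function $\ell(t)=\log\mu_t(h+2)$ has the form \eqref{eq:general} with $n=0$. It is analytic with values in $[0,\log3]$, and it suffices to bound its variation. We may assume that it is not constant.

Let $k(y)$ be the number of components of $\{\ell>y\}\cap[-T,T]$ that contain neither endpoint. The variation equals $\int\#\{t\in[-T,T]:\ell(t)=y\}\d y$, which is at most $2\log3+2\int k(y)\d y$. Assign each such component to its leftmost highest point. The levels $y$ at which a component is assigned to a given point $t$ form an interval with upper endpoint $\ell(t)$. Let $\gamma_t$ be its length.

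If $\gamma_t>\gamma$, the component of $\{\ell>\ell(t)-\gamma\}$ containing $t$ is a $\gamma$-peak. These peaks are disjoint. Indeed, if those of $t$ and $t'$ meet and $\ell(t)\le\ell(t')$, then the first contains the second, which forces $t=t'$. Hence
\[\int k(y)\d y=\sum_t\gamma_t\le\int_0^{\log3}\NN(\ell,T,\gamma)\d\gamma\le C_\eps T^{1+\eps}\]
by Theorem \ref{th:upper}. The proof for $\nu_t$ is the same.
\end{proof}

\begin{example}
Let $d=1$, and consider the likelihood ratio confidence region
\[\mathcal R_\kappa=\Bigl\{t\in[-T,T]:\ell(t)\ge\max_{[-T,T]}\ell-\kappa\Bigr\}.\]
For every sample and every $\kappa\ge0$, there is a union of at most $C_\eps T^{1+\eps}$ intervals that contains $\mathcal R_\kappa$ and is contained in $\mathcal R_{\kappa+1}$. To see this, take the components of $\{\ell>\max\ell-\kappa-1\}$ in $[-T,T]$ that meet $\mathcal R_\kappa$. All but two of them are $1$-peaks.
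\end{example}

\begin{example}
Suppose that the control parameter of \cite{DKLL} satisfies $C_0/\log n\le\eta\le1/2$. By Theorem \ref{th:multi}(1), the likelihood of every sample of size $n$ then has exactly one local maximum on $[-1/\eta,1/\eta]^d$. By Theorem \ref{th:lower}, no choice $\eta=n^{-\alpha}$ with $\alpha>0$ has this property for all families.
\end{example}

\begin{thebibliography}{99}
\bibitem{BGT} R. Bissacot, E. Garibaldi, Ph. Thieullen, Zero-temperature phase diagram for double-well type potentials in the summable variation class, \emph{Ergodic Theory Dynam. Systems} 38 (2018).
\bibitem{Bo} R. Bowen, \emph{Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms}, Lecture Notes in Math. 470, Springer, 1975.
\bibitem{Br} J. Br\'emont, Gibbs measures at temperature zero, \emph{Nonlinearity} 16 (2003), 419--426.
\bibitem{BPPSS} L. Buhovsky, I. Polterovich, L. Polterovich, E. Shelukhin, V. Stojisavljevi\'c, Persistent transcendental B\'ezout theorems, arXiv:2307.02937.
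\bibitem{Ca} J. A. Carlson, A moving lemma for the transcendental Bezout problem, \emph{Ann. of Math.} 103 (1976).
\bibitem{CH} J.-R. Chazottes, M. Hochman, On the zero-temperature limit of Gibbs states, \emph{Comm. Math. Phys.} 297 (2010).
\bibitem{CLT} G. Contreras, A. O. Lopes, Ph. Thieullen, Lyapunov minimizing measures for expanding maps of the circle, \emph{Ergodic Theory Dynam. Systems} 21 (2001).
\bibitem{CR} D. Coronel, J. Rivera-Letelier, Sensitive dependence of Gibbs measures at low temperatures, arXiv:1411.3309.
\bibitem{DKLL} M. Denker, M. Kesseb\"ohmer, A. O. Lopes, S. R. C. Lopes, Parametrized families of Gibbs measures and their statistical inference, arXiv:2408.01104.
\bibitem{ER} A. C. D. van Enter, W. M. Ruszel, Chaotic temperature dependence at zero temperature, \emph{J. Stat. Phys.} 127 (2007).
\bibitem{Ji} C. Ji, Estimating functionals of one-dimensional Gibbs states, \emph{Probab. Theory Related Fields} 82 (1989).
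\bibitem{Ka} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{KQ} T. Kucherenko, A. Quas, Asymptotic behavior of the pressure function for H\"older potentials, preprint, 2023.
\bibitem{Le} R. Leplaideur, On the speed of convergence of the pressure function at zero temperature, arXiv:2501.10932.
\bibitem{MMN} K. McGoff, S. Mukherjee, A. Nobel, Gibbs posterior convergence and the thermodynamic formalism, arXiv:1901.08641.
\bibitem{PP} W. Parry, M. Pollicott, \emph{Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics}, Ast\'erisque 187--188, 1990.
\bibitem{St} L. Stoyanov, On Gibbs measures and spectra of Ruelle transfer operators, \emph{Canad. Math. Bull.} 60 (2017).
\bibitem{Yo} Y. Yomdin, Volume growth and entropy, \emph{Israel J. Math.} 57 (1987).
\end{thebibliography}

\end{document}
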